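# The Price of Asynchrony in Stochastic Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nodes that share a long-term resource budget must act on outdated information about one another. Existing analyses bound the resulting loss for particular algorithms. This paper determines, up to constant factors, the smallest loss achievable by any algorithm, for every number of nodes $K$, every horizon $T$, and every message schedule. For nondegenerate problems, the optimal regret is the root of one scalar equation, in which the schedule enters only through the number of allocations that each observation reaches. With known statistics, the formula is tight for every instance, including those with discrete allocations. With smooth responses and unknown, node-specific statistics, it gives the minimax regret for any positive number of shared pilot samples. For example, one pilot per node and a delay $\tau\le T/2$ give regret $\Theta(\tau+\sqrt{K\tau}+\log T)$. Optimal rates for token rings, grids, and infrequent synchronization also follow.

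**Index Terms**—Resource allocation, asynchronous algorithm, minimax regret, information structure.

## I. INTRODUCTION

Power, bandwidth, and energy budgets couple the decisions of many nodes over long periods. Dual methods handle this coupling by attaching a price to each resource and letting every node respond to its own random state [2], [3]. In practice, the messages that keep prices current arrive late, travel over several hops, or are sent only occasionally.

Bedi and Rajawat [1] showed that dual descent tolerates such conditions. Their algorithm allocates resources on one clock and passes messages on another, with an optimality gap bounded in terms of the largest lag between the two. This leaves a basic design question open. Given the message clock, how much loss is unavoidable, and which algorithm attains it? An upper bound for one algorithm cannot tell whether one communication protocol is better than another.

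### A. Contributions and organization

This paper answers the question for all message schedules at once. Let $N_e$ be the number of later allocations that can use the observation $e=(i,s)$, made by node $i$ in slot $s$. With known statistics, the optimal regret is shown to be of the order of the positive root of

$$\Gamma=\sum_e\frac1{N_e+\Gamma}.\tag{1}$$

Suppose instead that the statistics are unknown, and that $m\ge1$ pilot samples from each node are shared beforehand. Let $\bar t_e:=T-N_e/K$ be the last slot in which a node lacks $e$, averaged over the nodes. The minimax regret is then of the order of the positive root of

$$\Gamma=\sum_e\frac{\omega_e}{N_e+\Gamma},\qquad \omega_e:=\frac{(m+T)(m+\bar t_e)}{(m+s)^2}.\tag{2}$$

The constants do not depend on $K$, $T$, $m$, or the schedule. Neither bounded delay nor connectivity is assumed, and the lower bounds allow messages of unlimited size. Thus it matters how many allocations an observation reaches, but not which ones. This holds even though the nodes are heterogeneous and may never hold a common view of the network.

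Sec. II states the problem, Sec. III gives the algorithms, and Sec. IV proves their optimality. Sec. V evaluates (1)–(2) for standard protocols, and Sec. VI concludes.

### B. Related work

Delayed dual and primal–dual methods are analyzed in [1], [4], [5]. These works give upper bounds for specific recursions. The $O(1/t)$ rate of [5] concerns squared distance to a saddle point. That error vanishes when the statistics are known, whereas the regret studied here does not.

For a single decision maker with a hard budget and a curved dual function, the optimal regret is logarithmic [6]–[9]. Under batching it is logarithmic in the number of batches [10]. With $K=1$, both (1) and (2) give $\log T$. Team theory has compared particular communication patterns for allocation problems [11], [12]. The closest result in spirit is that of Gatmiry and Schneider [13], who characterize adversarial prediction with experts on every transitive feedback graph by a convex program. Their problem has no resource constraint. To the author's knowledge, no characterization over general schedules was known for allocation regret.

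Several ingredients are borrowed. Schedules are described by Lamport's causal order [14]. For $K=1$, Algorithm 1 is essentially Jasin's rule of spreading each demand shock over the remaining periods [15]. The pair weights in Algorithm 2 resemble Horvitz–Thompson weights [16]. The lower bounds use a random multiplier, as is classical in stochastic programming. It is built from the complex Riesz product familiar from Khintchine's inequality and from [17].

The notation is as follows. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^p}:=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on the parameters $d,\lambda_{\max},V,r,\mu,L,\sigma_0$ introduced below.

## II. PROBLEM FORMULATION

### A. Problem statement

An *event* is a pair (node, slot), so there are $n:=KT$ events. Throughout, $e=(i,s)$, $e'=(i',s')$, and $a=(j,t)$. At event $a$, node $j$ observes a state $h_a$ and chooses $x_a\in\mathcal X^j(h_a)$. It earns $f_a=f^j(x_a,h_a)$ and contributes $g_a=g^j(x_a,h_a)\in\mathbb R^d$ to the constraints. The states are independent, with laws that depend only on the node. No convexity is imposed on $f^j$, $g^j$, or $\mathcal X^j$.

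The benchmark is the stochastic program

$$\mathsf P:=\max_{x^1(\cdot),\dots,x^K(\cdot)}\sum_i\mathbb Ef^i(x^i(h^i),h^i)\quad\text{s.t.}\quad\sum_i\mathbb Eg^i(x^i(h^i),h^i)\ge0 .$$

With $S:=\sum_ag_a$, the regret is the utility gap plus a charge for violation:

$$\mathrm{Reg}:=T\mathsf P-\mathbb E\sum_af_a+\lambda_{\max}\,\mathbb E\big\|[-S]^+\big\|_1 .$$

A *schedule* is a transitive relation $\prec$ on events such that $(i,s)\prec(j,t)$ requires $s<t$, and $(i,s)\prec(i,t)$ whenever $s<t$. It is deterministic and known to the nodes. Write $e\preceq a$ if $e\prec a$ or $e=a$.

Before slot 1, $m$ independent *pilot* states of each node are made public. The case of known laws is written $m=\infty$. A policy is *admissible* if each $x_a$ depends only on $\{h_e:e\preceq a\}$, the pilots, and an independent common random seed.

By transitivity, the events of node $i$ that precede $a$ form an initial segment, whose length is denoted by $P_{a,i}$. Likewise, the events of any node that follow $e$ form a final segment. Set

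$$N_e:=\#\{a:e\prec a\},\qquad \bar t_e:=T-N_e/K\in[s,T],$$

so that exactly $K\bar t_e$ events fail to follow $e$. Let $\Gamma=\Gamma_m$ be the unique positive root of (2), with $\omega_e:=1$ when $m=\infty$. Always $\omega_e\ge1$, and the $K$ events of slot $T$ have $N_e=0$. Hence

$$\Gamma\ge\sqrt K\ge1.\tag{3}$$

**Example 1** (admission control). Let $h$ be uniform on $[0,1]$, $x\in\{0,1\}$, $f=hx$, $g=\frac12-x$, and $\lambda_{\max}=1$.

**Example 2** (supplying a random demand). Let $h\in\{1,2\}$, with an arbitrary law at each node. Let $x\in[0,3]$, $f=-x^2/2$, $g=x-h$, and $\lambda_{\max}=3$.

### B. Existing approaches and challenges

For a price $\lambda$, define

$$D^i(\lambda,h):=\max_{x\in\mathcal X^i(h)}\{f^i(x,h)+\langle\lambda,g^i(x,h)\rangle\},\qquad D^i(\lambda):=\mathbb ED^i(\lambda,h^i).\tag{4}$$

The *response* $\gamma^i(\lambda,h)$ is the value of $g^i$ at a fixed measurable maximizer. It is a subgradient of $D^i(\cdot,h)$. Write $\gamma_a(\lambda):=\gamma^j(\lambda,h_a)$.

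The method of [1] updates prices along stale responses with a constant step $\epsilon$. For delays at most $\tau\ge1$, its analysis gives a gap $O(\epsilon K^2\tau)$ per slot and a cumulative mean deficit $O(1/\epsilon)$. Balancing the two gives order $K\sqrt{\tau T}$.

An optimal method must control two separate losses. First, nodes with different information estimate the clearing price differently. Second, even at the exact price, random consumption leaves an imbalance of order $\sqrt n$ in $S$. A fluctuation can be cancelled only by allocations that learn of it, and these must divide the work without being able to confer.

## III. PROPOSED ALGORITHM

Both algorithms keep prices in a ball $\mathcal B$ containing the clearing price $\lambda^\star$. On this ball the dual functions are $\mu$-strongly convex (see Sec. IV-A).

### A. Allocation with known statistics

Each fluctuation is divided equally among the allocations that it reaches. A fraction $\Gamma/(N_e+\Gamma)$ is deliberately left uncorrected, since independent residuals largely cancel.

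> **Algorithm 1: Operation at event $a=(j,t)$**
>
> (S1) Compute $c_a=\sum_{e\prec a}\xi_e/(N_e+\Gamma)$.
>
> (S2) Set $\lambda_a=\arg\min_{\lambda\in\mathcal B}\{D^j(\lambda)-\langle\nabla D^j(\lambda^\star)-c_a,\lambda\rangle\}$.
>
> (S3) Allocate according to (4) at price $\lambda_a$, and record $\xi_a=\gamma_a(\lambda_a)-\nabla D^j(\lambda_a)$.

Only running sums need to be exchanged. On a token ring, a token carrying one vector in $\mathbb R^d$ suffices.

### B. Allocation with unknown statistics

Let $G_{i,s}(\lambda)$ be the mean of $\gamma^i(\lambda,h)$ over the pilots and the first $s$ states of node $i$. Define

$$\delta_e:=G_{i,s}-G_{i,s-1},\qquad F_0:=\frac1K\sum_iG_{i,0},\qquad F_a:=F_0+\frac1K\sum_{e\prec a}\delta_e=\frac1K\sum_iG_{i,P_{a,i}} .$$

Thus $F_a$ is the gradient of the empirical dual function available at $a$. Let $\hat\lambda_a$ be the least-norm minimizer of that function over $\mathcal B$. Also put

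$$\nu_{e,k}:=\frac1K\#\{t:e\not\prec(k,t)\},\qquad\text{so that}\quad\nu_{e,k}\le \frac TK,\quad\sum_k\nu_{e,k}=\bar t_e .$$

Let $H_k:=\nabla^2D^k(\lambda^\star)$ and $M^\star:=(\frac1K\sum_kH_k)^{-1}$. Appendix C shows that, if all events used the prices $\hat\lambda_a$, then to first order $S$ would equal

$$J:=\sum_e\Big[mI+\sum_k\nu_{e,k}H_kM^\star\Big]\delta_e(\lambda^\star).\tag{5}$$

This imbalance has to be cancelled, but it involves the unknown Hessians of other nodes. Replacing $H_k$ by its pilot estimate plus all subsequent increments splits $J$ into terms that need one event and terms that need two. For $\theta=(\lambda,M)$, these are

$$A_e(\theta):=\Big[mI+\sum_k\nu_{e,k}\nabla G_{k,0}(\lambda)M\Big]\delta_e(\lambda),\qquad B_{ee'}(\theta):=\nu_{e,i'}\nabla\delta_{e'}(\lambda)\,M\,\delta_e(\lambda).$$

Each term is shared among the allocations that can compute it. Only the second half of the horizon is used, because by then every node knows its own Hessian well. Let $C_e:=\{a:e\prec a,\ t>T/2\}$, and define

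$$w_e:=\frac1{|C_e|+\Gamma},\qquad w_{ee'}:=\min\Big\{\frac1{|C_e\cap C_{e'}|+\Gamma},\ 2(w_e+w_{e'})\Big\}.$$

A pair is called *capped* if the second entry of the minimum is strictly smaller. The correction at $a$ is

$$c_a(\theta):=\sum_{e:\,a\in C_e}w_eA_e(\theta)+\sum_{e,e':\,a\in C_e\cap C_{e'}}w_{ee'}B_{ee'}(\theta),\tag{6}$$

where the second sum runs over ordered pairs, including $e=e'$. For a symmetric matrix $Q$, let $Q^\dagger$ be its inverse after all eigenvalues below $\mu/2$ have been raised to $\mu/2$.

> **Algorithm 2: Operation at event $a=(j,t)$**
>
> (S1) Compute $\hat\lambda_a$, and set $\theta_a=(\hat\lambda_a,\ \nabla F_a(\hat\lambda_a)^\dagger)$.
>
> (S2) Let $\lambda_a$ be the projection onto $\mathcal B$ of $\hat\lambda_a-\nabla G_{j,t-1}(\hat\lambda_a)^\dagger\,c_a(\theta_a)$.
>
> (S3) Allocate according to (4) at price $\lambda_a$, and forward the known states as the schedule permits.

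## IV. CONVERGENCE RESULTS

### A. Assumptions and known results

**A1. Boundedness.** The utilities are bounded, $\|g^i\|\le V$, and (4) has a measurable maximizer.

**A2. Nondegeneracy.** On a known closed ball $\mathcal B\subseteq\Lambda:=[0,\lambda_{\max}]^d$, each $D^i$ is differentiable and $\mu$-strongly convex, with $L$-Lipschitz gradient. The equation $\sum_i\nabla D^i(\lambda^\star)=0$ has a solution whose $r$-neighborhood lies in $\mathcal B$.

**A3. Random consumption.** For some unit vector $u$ and all $i$, $\operatorname{Var}\langle u,\gamma^i(\lambda^\star,h^i)\rangle\ge\sigma_0^2>0$.

**A4. Smooth responses.** On $\mathcal B$, each $\gamma^i(\cdot,h)$ has a Jacobian that is bounded by $L$ and $L$-Lipschitz.

Assumption (A2) is a curvature condition of the type used in [7]–[10], imposed here at each node. Assumption (A3) is needed only for Theorem 1(b), and (A4) only for Theorem 2. Example 1 satisfies (A1)–(A3). Example 2 satisfies (A1), (A2), and (A4) for all demand laws, with $V=2$ and $r=\mu=L=1$.

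The responses at $\lambda^\star$ meet the constraints with equality in expectation, so $\mathsf P=\sum_iD^i(\lambda^\star)$. Define $\ell_a:=D^j(\lambda^\star,h_a)-f_a-\langle\lambda^\star,g_a\rangle\ge0$. Then

$$\mathrm{Reg}=\sum_a\mathbb E\ell_a+\mathbb E\max_{\lambda\in\Lambda}\langle\lambda^\star-\lambda,S\rangle,$$

and therefore

$$\sum_a\mathbb E\ell_a+r\,\mathbb E\|S\|\ \le\ \mathrm{Reg}\ \le\ \sum_a\mathbb E\ell_a+\sqrt d\,\lambda_{\max}\,\mathbb E\|S\|.\tag{7}$$

Suppose that each event responds to a price $\lambda_a\in\mathcal B$ independent of $h_a$. The mean of $\ell_a$ given $\lambda_a$ is then $D^j(\lambda^\star)-D^j(\lambda_a)-\langle\nabla D^j(\lambda_a),\lambda^\star-\lambda_a\rangle$. Hence

$$\mathrm{Reg}\lesssim\sum_a\mathbb E\|\lambda_a-\lambda^\star\|^2+\mathbb E\|S\|.\tag{8}$$

Two standard inequalities will be used, with $q:=4d^2$. By the inequalities of Burkholder [18] and Minkowski, martingale differences satisfy

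$$\Big\|\sum_kX_k\Big\|_{L^p}^2\lesssim\sum_k\|X_k\|_{L^p}^2,\qquad p\in\{2,q\}.\tag{9}$$

Next, let $Z$ be a continuous random field on a compact subset $\Theta$ of a Euclidean space of dimension less than $q$. If $\|Z(\theta)-Z(\theta')\|_{L^q}\le v\|\theta-\theta'\|$ on $\Theta$, then chaining [19, Cor. 2.2.5] gives, for fixed $\theta^\star\in\Theta$ and $\rho>0$,

$$\Big\|\sup_{\|\theta-\theta^\star\|\le\rho}\|Z(\theta)-Z(\theta^\star)\|\Big\|_{L^q}\lesssim v\rho.\tag{10}$$

### B. Optimal regret with known statistics

**Theorem 1.** *Under (A1)–(A3), the following hold for all $K$, $T$, and all schedules.*

*(a) **Achievability:** Algorithm 1 has $\mathrm{Reg}\lesssim\Gamma_\infty$.*

*(b) **Converse:** Every admissible policy has $\mathrm{Reg}\gtrsim\Gamma_\infty$.*

The converse holds for each instance separately. It tests $S$ against a bounded random variable that correlates with every fluctuation, but that the allocations can barely predict. The next lemma, proved in Appendix A, supplies this variable.

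**Lemma 1.** *Let the pilots and states be independent across nodes, though possibly dependent within a node. Let $\zeta_e$ be a function of the data of node $i$ through slot $s$, with zero mean given that node's earlier data. Suppose that $|\zeta_e|\le1$ and $\mathbb E\zeta_e^2\ge\varsigma^2$. Let $z_e\ge0$ satisfy $\sum_ez_e^2\le\varsigma^4/8$. Then there is a random variable $\psi$, with $|\psi|\le2$ and $\mathbb E\psi=0$, such that*

$$\mathbb E[\psi\zeta_e]\ge\frac{\varsigma^2z_e}2,\qquad\sum_a\mathbb E\psi_a^2\le2\sum_e(N_e+1)z_e^2,\qquad|\psi_a-\psi_a^-|\le2z_a .$$

*Here $\psi_a$ and $\psi_a^-$ are the conditional means of $\psi$ given the pilots and the states of $\{e\preceq a\}$ and $\{e\prec a\}$, respectively.*

*Proof of Theorem 1.* (a) Order the events by slot and then by node. The $\xi_e$ are martingale differences with second moments at most $V^2$, so

$$\sum_a\mathbb E\|c_a\|^2\le V^2\sum_e\frac{N_e}{(N_e+\Gamma)^2}\le V^2\Gamma .$$

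Strong convexity in (S2) gives $\|\lambda_a-\lambda^\star\|\le\|c_a\|/\mu$. If $\|c_a\|<\mu r$, then $\lambda_a$ is interior and $\nabla D^j(\lambda_a)=\nabla D^j(\lambda^\star)-c_a$. Otherwise this equation has an error of at most $(1+L/\mu)\|c_a\|\lesssim\|c_a\|^2$. Summing $g_a=\nabla D^j(\lambda_a)+\xi_a$ therefore yields

$$S=\sum_e\frac{\Gamma}{N_e+\Gamma}\,\xi_e+O\Big(\sum_a\|c_a\|^2\Big).$$

The first sum has second moment at most $V^2\Gamma\sum_e(N_e+\Gamma)^{-1}=V^2\Gamma^2$. The claim follows from (8).

(b) Apply Lemma 1 with

$$\zeta_e=\frac{\langle u,\gamma_e(\lambda^\star)-\nabla D^i(\lambda^\star)\rangle}{2V},\qquad\varsigma=\frac{\sigma_0}{2V},\qquad z_e=\frac{\epsilon}{N_e+\Gamma},$$

where $\epsilon^2\le\varsigma^4/8$. By (1) and (3),

$$\sum_ez_e=\epsilon\Gamma,\qquad\sum_ez_e^2\le\epsilon^2,\qquad\sum_e(N_e+1)z_e^2\le\epsilon^2\Gamma .$$

Put $\eta=r/4$. Since $r\|S\|\ge\eta\psi\langle u,S\rangle$, admissibility and (7) give

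$$\mathrm{Reg}\ge\sum_a\mathbb E\big[\ell_a+\eta\psi_a\langle u,g_a\rangle\big].$$

Define $\Delta_a(y):=D^j(\lambda^\star+yu,h_a)-D^j(\lambda^\star,h_a)-y\langle u,\gamma_a(\lambda^\star)\rangle$. By (4), whatever allocation is chosen,

$$\ell_a+\eta\psi_a\langle u,g_a\rangle\ge D^j(\lambda^\star,h_a)-D^j(\lambda^\star-\eta\psi_au,h_a)=\eta\psi_a\langle u,\gamma_a(\lambda^\star)\rangle-\Delta_a(-\eta\psi_a).$$

The first term on the right has mean $2\eta V\,\mathbb E[\psi\zeta_a]\ge\eta V\varsigma^2z_a$.

For the second term, let $y_a:=\eta(|\psi_a^-|+2z_a)$. This variable is independent of $h_a$ and satisfies $\eta|\psi_a|\le y_a\le r$. As $\Delta_a$ is convex and nonnegative, (A2) and Jensen's inequality give

$$\mathbb E\Delta_a(-\eta\psi_a)\le\mathbb E[\Delta_a(y_a)+\Delta_a(-y_a)]\le L\,\mathbb Ey_a^2\le L\eta^2(2\mathbb E\psi_a^2+8z_a^2).$$

Summing, $\mathrm{Reg}\ge(\eta V\varsigma^2\epsilon-12L\eta^2\epsilon^2)\Gamma$. A sufficiently small constant $\epsilon$ completes the proof. ∎

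### C. Minimax regret with unknown statistics

**Theorem 2.** *The following hold for all $K$, $T$, all $1\le m<\infty$, and all schedules.*

*(a) **Achievability:** Under (A1), (A2), and (A4), Algorithm 2 has $\mathrm{Reg}\lesssim\Gamma_m$.*

*(b) **Converse:** For every admissible policy in Example 2, there are demand laws under which $\mathrm{Reg}\ge10^{-4}\,\Gamma_m$.*

The converse does not come from an unattainable benchmark. A clairvoyant who always supplies the realized average demand has regret at most $1/8$ in Example 2.

For the proof, set

$$b_e:=\frac1{m+s},\qquad\beta_e:=(m+\bar t_e)b_e,\qquad\kappa_{ee'}:=\nu_{e,i'}b_eb_{e'},\qquad\sigma_a^2:=\frac1{K^2}\sum_i\frac1{m+P_{a,i}} .$$

Note that $1\le\beta_e^2\le\omega_e$. The two losses described in Sec. II-B are measured by

$$W_1:=\frac1K\sum_e\bar t_eb_e^2,\qquad W_2:=\sum_e\frac{\beta_e^2}{N_e+\Gamma}.$$

Finally, let $\theta^\star:=(\lambda^\star,M^\star)$ and $\Xi_a:=H_j\nabla G_{j,t-1}(\lambda^\star)^\dagger-I$. The following lemmas are proved in Appendices B–D.

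**Lemma 2.** *Every schedule satisfies*

$$W_1\le\sum_a\sigma_a^2\le7\Gamma,\qquad\Gamma\le W_1+4W_2,\tag{11}$$

$$\sum_ew_e\omega_e\le2\Gamma,\qquad\sum_{e,e'}\kappa_{ee'}^2(w_e+w_{e'})\le\frac{14\,\Gamma}K,\qquad\sum_{(e,e')\ \mathrm{capped}}\kappa_{ee'}^2\le16\,\Gamma^2.\tag{12}$$

**Lemma 3.** *Under (A1), (A2), and (A4), Algorithm 2 satisfies*

$$\sum_a\mathbb E\|\lambda_a-\lambda^\star\|^2\lesssim\Gamma,\qquad\mathbb E\Big\|S-J+\sum_a(I+\Xi_a)c_a(\theta^\star)\Big\|\lesssim\Gamma .$$

**Lemma 4.** *Under the same assumptions, $\ \mathbb E\big\|J-\sum_a(I+\Xi_a)c_a(\theta^\star)\big\|\lesssim\Gamma$.*

*Proof of Theorem 2.* (a) Lemmas 3 and 4 give $\mathbb E\|S\|\lesssim\Gamma$. Combine this with the first bound of Lemma 3 and (8).

(b) Draw $\vartheta_i=\Pr(h^i=2)$ independently and uniformly from $[0,1]$. It suffices to bound the regret averaged over this prior. Here $\lambda^\star=1+\frac1K\sum_i\vartheta_i$ and $\ell_a=(x_a-\lambda^\star)^2/2$.

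Let $\pi_{i,s}$ be the posterior mean of $\vartheta_i$ after the pilots and $s$ slots. It equals $(1+\text{number of 2's})/(m+s+2)$, and its mean squared error is $1/(6(m+s+2))$. Moreover,

$$\pi_{i,s}-\pi_{i,s-1}=\frac{\zeta_e}{m+s+2},\qquad\zeta_e:=h_e-1-\pi_{i,s-1}.$$

These $\zeta_e$ meet the conditions of Lemma 1 with $\varsigma^2=\mathbb E[\vartheta_i(1-\vartheta_i)]=1/6$.

The posterior mean of $\lambda^\star$ at event $a$ is

$$\bar x_a=1+\frac1K\sum_i\pi_{i,0}+\frac1K\sum_{e\preceq a}\frac{\zeta_e}{m+s+2}.$$

Put $y_a:=x_a-\bar x_a$. Since $m+P_{a,i}+3\le4(m+P_{a,i})$, orthogonality gives $\mathbb E(x_a-\lambda^\star)^2\ge\mathbb Ey_a^2+\sigma_a^2/24$.

Next, $\sum_s(h_{(i,s)}-1)=(m+T+2)\pi_{i,T}-(m+2)\pi_{i,0}$. Each $\zeta_e$ appears in $N_e+1$ of the $\bar x_a$. Consequently,

$$S=\sum_ay_a-\sum_e\alpha_e\zeta_e,\qquad\alpha_e:=\frac{m+2+\bar t_e-1/K}{m+s+2}\ge\frac{\beta_e}2 .$$

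Take $z_e=\epsilon\beta_e/(N_e+\Gamma)$ with $\epsilon=1/24$. Then $\sum_ez_e^2\le\epsilon^2\le\varsigma^4/8$, and Lemma 1 gives $\sum_a\mathbb E\psi_a^2\le2\epsilon^2W_2$. Using $|S|\ge-\psi S/2$ in (7), together with (11),

$$\mathrm{Reg}\ge\frac{W_1}{48}+\frac{\epsilon W_2}{48}+\frac12\sum_a\mathbb E[y_a^2-\psi_ay_a]\ge\frac{W_1}{48}+\Big(\frac\epsilon{48}-\frac{\epsilon^2}4\Big)W_2\ge\frac{\Gamma}{9216}.$$

The middle step uses $y^2-\psi y\ge-\psi^2/4$. ∎

## V. APPLICATION TO NETWORK PROTOCOLS

### A. Problem formulation

Consider the following protocols, with $K,T\ge2$.

1. **Fusion center.** An observation from slot $s$ is available to the other nodes from slot $s+\tau$, where $1\le\tau\le T/2$.
2. **Token ring.** A token advances one hop per slot, and $T\ge4K$.
3. **Grid.** The nodes form a $p$-dimensional torus of side $K^{1/p}$. Neighbors exchange messages after every slot, and $T\ge pK^{1/p}$.
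4. **Infrequent synchronization.** There are $R$ optimally timed all-to-all exchanges and no other messages.

The first two are the architectures of [1]. The first also covers unknown delays bounded by $\tau$, since a node can hold each message until it is $\tau$ slots old.

### B. Optimal rates

**Corollary 1.** *The optimal regrets have the following orders. The constants for the grid may depend on $p$.*

| Protocol | Known statistics | One pilot per node |
|---|---|---|
| Fusion center | $K\log(1+\sqrt{\tau/K})+\log T$ | $\tau+\sqrt{K\tau}+\log T$ |
| Token ring | $K+\log T$ | $K+\log T$ |
| Grid | $K^{\frac{p+1}{2p+1}}+\log T$ | $K^{1/p}+K^{\frac{p+1}{2p+1}}+\log T$ |

*For fixed $K$ and $R$, infrequent synchronization with one pilot has minimax regret $\Theta(T^{1/(R+1)})$.*

Thus the cost of delay adds to the centralized rate $\log T$. On a ring with known statistics, replacing the token by exchanges on every link lowers the network term from $K$ to $K^{2/3}$. With one pilot, the same change does not improve the order.

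*Proof.* Let $\Phi(x):=\sum_e(N_e+x)^{-1}$. Since $\Phi$ is decreasing, $\Gamma_\infty$ lies between $x$ and $\Phi(x)$ for every $x>0$. Also, $N_e\le K(T-s)$ gives $\Gamma_\infty\ge\log(1+n/\Gamma_\infty)$, whence $\Gamma_\infty\ge\frac12\log n$.

Let $\tau_e:=\bar t_e-s$. If all $\tau_e\le T/2$, then for $m=1$,

$$\Gamma_1\asymp\Gamma_\infty+W_1,\qquad\frac1{4K}\sum_i\tau_{(i,1)}\le W_1\le\log(T+1)+\max_e\tau_e.\tag{13}$$

The bounds on $W_1$ follow from its definition. The lower bound on $\Gamma_1$ follows from $\omega_e\ge1$ and (11). For the upper bound, events with $\bar t_e\le3T/4$ have $N_e\ge n/4$ and contribute at most $16W_1$ to (2). The others have $s>T/4$ and $\omega_e\le16$, and contribute at most $16\Gamma_\infty$.

Write $k=T-s$. For the fusion center, $N_e=k$ if $k<\tau$, and $N_e\ge K(k-\tau+1)$ otherwise. For $x\ge1/2$, the former events contribute order $K\log(1+\tau/x)$ to $\Phi(x)$, and the latter contribute $O(\log T)$. Take $x=K\log(1+y)$ with $y=\sqrt{\tau/K}$. Then $y\le\tau/x\le y(1+y)$, so the first contribution is of order $x$. This determines $\Gamma_\infty$, and (13) adds order $\tau$ for $\Gamma_1$.

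The token delivers every observation within $2K$ slots, and increasing any $N_e$ decreases $\Gamma_m$. This gives the upper bounds. At least $K/2$ nodes never hold the token during the last $\lfloor K/2\rfloor$ slots. Hence order $K^2$ events have $N_e\le K$, and $\Phi(K)\gtrsim K$.

On the grid, $N_e\asymp k\min(k^p,K)$. Take $x=K^{(p+1)/(2p+1)}$. The events with $k\le K^{1/p}$ contribute order $Kx^{-p/(p+1)}=x$ to $\Phi(x)$, and the others contribute $O(\log T)$. The mean distance and the diameter are both of order $K^{1/p}$, so (13) gives $\Gamma_1$.

Finally, let the exchanges follow slots $t_1\le\dots\le t_R$, with $t_0=0$ and $t_{R+1}=T$. Then $t_l/2\le\bar t_e\le t_l$ for $t_{l-1}<s\le t_l$. For fixed $R$, it follows that

$$1+W_1\asymp\sum_{l=1}^{R+1}\frac{t_l+2}{t_{l-1}+2}.$$

The ratios have product $(T+2)/2$, so the minimum is of order $T^{1/(R+1)}$, attained by geometric spacing. By (3) and (11), $\Gamma_1\gtrsim1+W_1$. Splitting (2) at $s=T/2$ and using $N_e\ge T-s$ gives $\Gamma_1\lesssim K(W_1+\log T)$. ∎

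## VI. CONCLUSION

For nondegenerate allocation problems, equations (1) and (2) give the price of asynchrony on every schedule, up to constant factors. Protocols can therefore be compared by counting the allocations that each observation reaches. The results concern known schedules, binding constraints, and penalized violations. Theorem 2 also uses at least one pilot per node, smooth responses, and messages that carry states. Whether (2) is attainable with discrete allocations, or with messages that carry only gradient values, remains open.

## APPENDIX A: PROOF OF LEMMA 1

Let $\mathcal A$ be any set consisting of an initial segment of events from each node, and put

$$\Pi_{\mathcal A}:=\prod_{e\in\mathcal A}\big(1+\sqrt{-1}\,z_e\zeta_e\big).$$

Let $\Pi$ be the product over all events, and set $\psi:=\operatorname{Im}\Pi$. The products at different nodes are independent martingales. Hence $\mathbb E\Pi_{\mathcal A}=1$, and $\Pi_{\mathcal A}$ is the conditional mean of $\Pi$ given the pilots and the states in $\mathcal A$. Further,

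$$|\Pi_{\mathcal A}|^2\le\exp\Big(\sum_{e\in\mathcal A}z_e^2\Big)\le1+2\sum_{e\in\mathcal A}z_e^2,\qquad\mathbb E|\Pi_{\mathcal A}-1|^2=\mathbb E|\Pi_{\mathcal A}|^2-1\le2\sum_{e\in\mathcal A}z_e^2 .$$

These facts give $|\psi|\le2$, $\mathbb E\psi=0$, and $|\psi_a-\psi_a^-|\le2z_a$. They also give $\mathbb E\psi_a^2\le2\sum_{e\preceq a}z_e^2$, which sums to the stated bound.

Now let $\mathcal A$ consist of the events of node $i$ before $e$. Conditioning on the data of that node through slot $s$, and using $\mathbb E[\Pi_{\mathcal A}\zeta_e]=0$, gives

$$\mathbb E[\psi\zeta_e]=z_e\,\mathbb E[\zeta_e^2\operatorname{Re}\Pi_{\mathcal A}]\ge z_e\big(\varsigma^2-\mathbb E|\Pi_{\mathcal A}-1|\big)\ge\varsigma^2z_e/2.\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 2

*1) Proof of (11).* At each node, $\sum_sb_e^2\le T/(m(m+T))\le1/m$. Thus $\Gamma^2\le\sum_e\omega_e\le2KT^2$, and so $N_e+\Gamma\le3n$. It follows that $W_1\le3\Gamma$ and $W_2\ge1/3$.

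Telescoping gives, for $0\le P\le T$,

$$\sum_{s=P+1}^T\frac1{(m+s)^2}\le\frac1{m+P}\le\frac1{m+T}+2\sum_{s=P+1}^T\frac1{(m+s)^2}.$$

Each $e$ is missed by $K\bar t_e$ events. Therefore $W_1\le\sum_a\sigma_a^2\le1+2W_1\le7\Gamma$.

Finally, $\omega_e=\beta_e^2+b_e^2(m+\bar t_e)N_e/K$. Substituting into (2) gives $\Gamma\le W_2+1+W_1\le W_1+4W_2$.

*2) Weighted sums.* At least half of any final segment lies after slot $T/2$, so $|C_e|\ge N_e/2$. Hence

$$\frac1{N_e+\Gamma}\le w_e\le\frac2{N_e+\Gamma},$$

which gives $\sum_ew_e\omega_e\le2\Gamma$. Next,

$$\sum_{e'}\kappa_{ee'}^2\le b_e^2\sum_k\nu_{e,k}^2\le\frac{b_e^2\bar t_eT}K\le\frac{\omega_e}K,$$

so $\sum_{e,e'}\kappa_{ee'}^2w_e\le2\Gamma/K$.

For the sum weighted by $w_{e'}$, there are two cases. If $N_{e'}\ge n/2$, then $w_{e'}\le4w_e$, and these pairs contribute at most $8\Gamma/K$. Otherwise $\bar t_{e'}>T/2$, so $\sum_e\kappa_{ee'}^2\le b_{e'}^2T^2/K\le2\omega_{e'}/K$. These pairs contribute at most $4\Gamma/K$.

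*3) Capped pairs.* If $(e,e')$ is capped, then $|C_e\cap C_{e'}|+\Gamma<(|C_{e'}|+\Gamma)/2$. Every event of $C_{e'}\setminus C_e$ misses $e$, so

$$K\bar t_e\ge|C_{e'}\setminus C_e|\ge\frac{|C_{e'}|+\Gamma}2\ge\frac{N_{e'}+\Gamma}4 .$$

The same holds with $e$ and $e'$ exchanged. Since $\omega_e\ge T\bar t_eb_e^2$,

$$\frac{\omega_e}{N_e+\Gamma}\cdot\frac{\omega_{e'}}{N_{e'}+\Gamma}\ge\frac{T^2b_e^2b_{e'}^2}{16K^2}\ge\frac{\kappa_{ee'}^2}{16}.$$

The left side sums to $\Gamma^2$ over all pairs. ∎

## APPENDIX C: PROOF OF LEMMA 3

*1) Preliminaries.* Order the events by slot and then by node. Let $\mathcal G_e$ be the $\sigma$-algebra of sets invariant under permuting, separately at each node, the pilots and the states up to and including $e$. These $\sigma$-algebras decrease along the order.

Call a family $(X_e)$ *reverse-centered* if $\mathbb E[X_e\mid\mathcal G_e]=0$ and $X_e$ is $\mathcal G_{e'}$-measurable for all earlier $e'$. Read backwards, such a family is a martingale difference sequence, so (9) applies. Multiplying $X_e$ by a bounded $\mathcal G_e$-measurable factor preserves the property.

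By symmetry, $\mathbb E[G_{i,s-1}(\lambda)\mid\mathcal G_e]=G_{i,s}(\lambda)$, and the same holds for the Jacobians. Thus $\delta_e(\lambda)$ and $\nabla\delta_e(\lambda)$ are reverse-centered. Since $\delta_e=b_e(\gamma_e-G_{i,s-1})$, both have norm and Lipschitz constant $O(b_e)$.

For two bounded reverse-centered families and constants $\alpha_{ee'}$,

$$\Big\|\sum_{e\ne e'}\alpha_{ee'}Y_{e'}X_e\Big\|_{L^q}^2\lesssim\sum_{e\ne e'}\alpha_{ee'}^2\|Y_{e'}\|_{L^\infty}^2\|X_e\|_{L^\infty}^2.\tag{14}$$

To see this, first take the terms in which $e$ is earlier than $e'$, and group them by $e$. The factor multiplying $X_e$ is $\mathcal G_e$-measurable and is itself a reverse-centered sum, so (9) can be applied twice. Group the remaining terms by $e'$ in the same way.

A consequence of (10) is also needed. For any random $\hat\theta\in\Theta$, however it depends on $Z$,

$$\mathbb E\|Z(\hat\theta)-Z(\theta^\star)\|\lesssim\mathbb E\|\hat\theta-\theta^\star\|^2+v^2.\tag{15}$$

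The case $v=0$ is trivial. Otherwise, let $O_l$ be the supremum in (10) for the radius $\rho_l=2^lv$. Then

$$\|Z(\hat\theta)-Z(\theta^\star)\|\le\|\hat\theta-\theta^\star\|^2+O_0+\sum_{l\ge1}(O_l-\rho_{l-1}^2)^+ .$$

Here $\mathbb EO_0\lesssim v^2$, and the $l$th summand has mean at most $\mathbb EO_l^4/\rho_{l-1}^6\lesssim4^{-l}v^2$. This proves (15).

*2) Size of the corrections.* Let $\Theta:=\mathcal B\times\{M:\|M\|\le2/\mu\}$, which has dimension $d+d^2<q$. Define

$$\bar A_e:=A_e+\sum_{e'}B_{ee'}=\Big[mI+\sum_k\nu_{e,k}\nabla G_{k,T}(\lambda)M\Big]\delta_e(\lambda).$$

The bracket is $\mathcal G_e$-measurable. Hence $\bar A_e(\theta)$ is reverse-centered, with norm and Lipschitz constant $O(\beta_e)$. Because $w_{ee}=w_e$, the diagonal terms cancel and (6) becomes $c_a=c_a'+c_a''$, where

$$c_a':=\sum_{e:\,a\in C_e}w_e\bar A_e,\qquad c_a'':=\sum_{e\ne e'}\alpha^a_{ee'}B_{ee'},\qquad\alpha^a_{ee'}:=w_{ee'}\mathbf 1_{\{a\in C_e\cap C_{e'}\}}-w_e\mathbf 1_{\{a\in C_e\}}.$$

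Put $v_a^2:=\sum_{e:\,a\in C_e}w_e^2\beta_e^2$ and $\tilde v_a^2:=\sum_{e\ne e'}(\alpha^a_{ee'}\kappa_{ee'})^2$. By (12),

$$\sum_av_a^2\le2\Gamma,\qquad\sum_a\tilde v_a^2\le\sum_{e,e'}\kappa_{ee'}^2(w_{ee'}+w_e)\lesssim\frac\Gamma K.\tag{16}$$

Inequalities (9) and (14) give $\|c_a'(\theta)\|_{L^q}\lesssim v_a$ and $\|c_a''(\theta)\|_{L^q}\lesssim\tilde v_a$. Applying them to increments, changing one factor at a time, gives

$$\|c_a(\theta)-c_a(\theta')\|_{L^q}\lesssim(v_a+\tilde v_a)\|\theta-\theta'\|.$$

By (10) and (16), $Y_a:=\sup_\Theta\|c_a\|$ satisfies $\sum_a\mathbb EY_a^2\lesssim\Gamma$.

*3) Expansion of the prices.* The field $Z_a:=F_a-\frac1K\sum_i\nabla D^i$ is a weighted sum of independent centered fields, and its squared weights add up to $\sigma_a^2$. Put $U_a:=\sup_{\mathcal B}(\|Z_a\|+\|\nabla Z_a\|)$. Then (A4) and (9)–(11) give $\sum_a\mathbb EU_a^2\lesssim\Gamma$.

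Optimality gives $\langle F_a(\hat\lambda_a),\hat\lambda_a-\lambda^\star\rangle\le0$. With strong convexity, this yields $\|\hat\lambda_a-\lambda^\star\|\le U_a/\mu$. The map $Q\mapsto Q^\dagger$ is bounded and Lipschitz, being a projection onto a convex set followed by inversion. Hence

$$\|\theta_a-\theta^\star\|\lesssim U_a,\qquad\|\lambda_a-\lambda^\star\|\lesssim U_a+Y_a,$$

which proves the first claim.

If $U_a<\mu r$, then $\hat\lambda_a$ is interior and $F_a(\hat\lambda_a)=0$. Taylor expansion gives

$$\hat\lambda_a-\lambda^\star=-M^\star F_a(\lambda^\star)+O(U_a^2).$$

This also holds if $U_a\ge\mu r$, since both $\hat\lambda_a-\lambda^\star$ and $F_a(\lambda^\star)$ are $O(U_a)$. Similarly, the projection in (S2) acts only when $U_a+Y_a\gtrsim1$, so it moves the price by $O(U_a^2+Y_a^2)$. Consequently,

$$H_j(\lambda_a-\lambda^\star)=-H_jM^\star F_a(\lambda^\star)-(I+\Xi_a)c_a(\theta^\star)+O\big(U_a^2+Y_a^2+\|c_a(\theta_a)-c_a(\theta^\star)\|\big).\tag{17}$$

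By (15) and (16), the expected remainders sum to $O(\Gamma)$.

*4) Expansion of $S$.* By (A4),

$$S=\sum_a\gamma_a(\lambda^\star)+\sum_aH_j(\lambda_a-\lambda^\star)+\sum_a\big(\nabla\gamma_a(\lambda^\star)-H_j\big)(\lambda_a-\lambda^\star)+O\Big(\sum_a\|\lambda_a-\lambda^\star\|^2\Big).$$

The third sum is a forward martingale with second moment $O(\Gamma)$, so its mean norm is $O(\Gamma)$ by (3). In view of (17), it remains to identify $J$.

Evaluate all fields at $\lambda^\star$. The responses of node $i$ sum to $(m+T)G_{i,T}-mG_{i,0}$, and $\sum_kH_kM^\star=KI$. Therefore

$$\sum_a\gamma_a=nF_0+(m+T)\sum_e\delta_e,\qquad\sum_aH_jM^\star F_a=nF_0+\sum_e\Big[TI-\sum_k\nu_{e,k}H_kM^\star\Big]\delta_e .$$

The difference of these expressions is (5). ∎

## APPENDIX D: PROOF OF LEMMA 4

All fields are evaluated at $\theta^\star$, and the notation of Appendix C is retained. The vector to be bounded is $I_1+I_2-I_3-I_4$, where

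$$I_1:=J-\sum_e\bar A_e,\qquad I_2:=\sum_e\bar A_e-\sum_ac_a,\qquad I_3:=\sum_a\Xi_ac_a',\qquad I_4:=\sum_a\Xi_ac_a''.$$

*1) Bound on $I_1$.* The summand for $e$ is $\sum_k\nu_{e,k}(H_k-\nabla G_{k,T})M^\star\delta_e$, which is reverse-centered. The matrices $H_k-\nabla G_{k,T}$ are independent and centered, with second moments $O(1/T)$. Thus

$$\mathbb E\|I_1\|^2\lesssim\frac1T\sum_eb_e^2\sum_k\nu_{e,k}^2\le W_1\lesssim\Gamma .$$

*2) Bound on $I_2$.* Summing $c_a'$ and $c_a''$ over $a$ gives

$$I_2=\sum_e\Gamma w_e\bar A_e+\sum_{e\ne e'}\big(|C_e|w_e-|C_e\cap C_{e'}|w_{ee'}\big)B_{ee'}.$$

The first sum has second moment $O(\Gamma\sum_ew_e\beta_e^2)=O(\Gamma^2)$.

In the second sum, the coefficient of an uncapped pair is $\Gamma(w_{ee'}-w_e)\in[0,1]$. Its square is at most $\Gamma w_{ee'}\le2\Gamma(w_e+w_{e'})$. The coefficient of a capped pair has absolute value at most one. Hence (14) and (12) give $\mathbb E\|I_2\|^2\lesssim\Gamma^2$.

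*3) Bound on $I_3$.* For every symmetric $Q$,

$$Q^\dagger=H_j^{-1}-H_j^{-1}(Q-H_j)H_j^{-1}+O(\|Q-H_j\|^2).$$

This follows from the Neumann series when $\|Q-H_j\|\le\mu/2$, and from boundedness of $Q^\dagger$ otherwise. For $t>T/2$, the matrix $\nabla G_{j,t-1}$ averages at least $(m+T)/2$ independent bounded matrices with mean $H_j$. Therefore

$$\mathbb E\|\Xi_a\|^2\lesssim\frac1{m+T},\qquad\|\mathbb E\Xi_a\|\lesssim\frac1{m+T}.\tag{18}$$

Put $Q_e:=\sum_{a\in C_e}\Xi_a$. Different nodes contribute independently, and each contributes at most $T$ terms. Separating variance and mean gives

$$\mathbb E\|Q_e\|^2\lesssim|C_e|+\frac{|C_e|^2}{(m+T)^2}.$$

Every $a\in C_e$ has $t-1\ge s$, so $Q_e$ is $\mathcal G_e$-measurable. Thus $I_3=\sum_ew_eQ_e\bar A_e$ is a reverse-centered sum. By (9), (12), and (3),

$$\mathbb E\|I_3\|^2\lesssim\sum_ew_e\beta_e^2+\sum_e\frac{\beta_e^2}{(m+T)^2}\le2\Gamma+\sum_eb_e^2\le2\Gamma+K\le3\Gamma^2 .$$

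*4) Bound on $I_4$.* Only events with $t>T/2$ contribute. By Cauchy–Schwarz, (18), and (16),

$$\mathbb E\|I_4\|\lesssim\frac1{\sqrt T}\sum_a\tilde v_a\le\Big(K\sum_a\tilde v_a^2\Big)^{1/2}\lesssim\sqrt\Gamma .$$

Since $\Gamma\ge1$, each of the four terms has mean norm $O(\Gamma)$. ∎

## REFERENCES

[1] A. S. Bedi and K. Rajawat, "Asynchronous incremental stochastic dual descent algorithm for network resource allocation," arXiv:1702.08290, 2017.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-zeid, "Delay-tolerant constrained OCO with application to network resource allocation," arXiv:2105.04005, 2021.

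[5] Q. Li, M. Yemini, and H.-T. Wai, "Asynchronous and stochastic distributed resource allocation," arXiv:2509.01172, 2025.

[6] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, 1998.

[7] X. Li and Y. Ye, "Online linear programming: Dual convergence, new algorithms, and regret bounds," *Oper. Res.*, vol. 70, 2022.

[8] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," *Oper. Res.*, 2025.

[9] W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia, "Optimal regularized online allocation by adaptive re-solving," arXiv:2209.00399, 2022.

[10] H. Xu, P. W. Glynn, and Y. Ye, "Online linear programming with batching," arXiv:2408.00310, 2024.

[11] T. Groves and R. Radner, "Allocation of resources in a team," *J. Econ. Theory*, vol. 4, 1972.

[12] K. J. Arrow and R. Radner, "Allocation of resources in large teams," *Econometrica*, vol. 47, 1979.

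[13] K. Gatmiry and J. Schneider, "Adversarial online learning with temporal feedback graphs," arXiv:2407.00571, 2024.

[14] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, 1978.

[15] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Oper. Res.*, vol. 62, 2014.

[16] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

[17] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
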